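# Tapered DFORD: The Exact Cost of Truncation in Online Kernel Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** DFORD-Kernel (Manwani et al., 2025) learns an ordinal regression model from directional feedback. It saves memory by keeping only the updates of the last $\delta$ rounds. We ask whether a long enough window makes this truncation harmless, and we show that it does not. On a slowly rotating stream in $\mathbb R^3$, separable with margin $0.22$, the long-run loss of DFORD-Kernel tends to its largest possible value as $\delta\to\infty$. We then consider every rule that weights past updates by their age. For the kernel perceptron, a single number computed from the weights gives the exact competitive ratio. Hard truncation cannot compete with predictors of norm $2.37$, whatever its memory. The best geometric decay reaches norm $(2+o(1))\sqrt{\delta/\ln\delta}$. Linear decay is the only such rule that reaches the optimal norm $\sqrt{\delta+1}$, and it repairs DFORD-Kernel with no extra memory. Finally, on separable i.i.d. data, the loss of hard truncation does vanish as $\delta\to\infty$.

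## 1 Introduction

In ordinal regression, labels lie on an ordered scale, such as star ratings or grades of a disease. Exact labels of this kind can be hard to obtain. Manwani et al. (2025) therefore proposed **directional feedback**, where the learner shows a label and is told only whether the true label is higher. Their kernel algorithm, DFORD-Kernel, stores one example per update. To bound its memory, it uses **truncation**: it deletes updates that are more than $\delta$ rounds old.

Truncation is usually justified by the small weight of old updates. In DFORD-Kernel, however, the oldest stored update has the same weight as the newest. The published regret bound does not tell us what its deletion costs. That bound concerns a regularized zero-margin loss which the zero model minimizes, so it does not limit the number of wrong predictions.

This paper asks **whether a long window makes truncation harmless, and which ways of forgetting are safe**. The obstacle is **resonance**. Suppose the instances rotate by about $0.72$ of a turn per window, as seasonal data might. The stored examples then point, on average, away from the current one. Each mistake causes later mistakes, although the target never changes. We prove the following.

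- For every weighting of past updates by age, we find the exact competitive ratio of the resulting budget perceptron (Theorem 1).
- We characterize the safe window shapes. Geometric decay necessarily loses a logarithm, and linear decay is uniquely optimal (Theorem 2).
- For every $\delta$, the truncated perceptron errs in all but finitely many rounds of some stream with margin $0.4224\ldots$. This constant is sharp (Theorem 3).
- DFORD-Kernel also resonates, for any number of labels and any positive exploration rate (Theorem 4). It does not resonate on i.i.d. data (Theorem 5).
- With linear decay, DFORD has average loss $\mathcal O(1/\delta)$ on every stream with a fixed margin (Theorem 6).

## 2 Related Work

### 2.1 Online Kernel Learning on a Budget

PRank (Crammer and Singer, 2001) extends the perceptron to ordinal labels, and DFORD is an importance-weighted version of it. Truncation comes from Kivinen et al. (2004), who combine it with geometric decay.

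The closest work is Dekel et al. (2008). They study the removal of the oldest example, observe the damage it can cause, and control that damage by shrinking. With $\delta$ stored examples, their Forgetron competes with norms up to $\frac14\sqrt{(\delta+1)/\ln(\delta+1)}$. They also show that norm $\sqrt{\delta+1}$ is out of reach. Cavallanti et al. (2007) remove the logarithm by deleting random examples. Liao et al. (2024) obtain further improvements by deleting half of the examples and projecting.

These works give sufficient conditions for particular algorithms. We know of no earlier exact threshold for hard truncation or geometric decay, and no characterization over all windows. Merely attaining the optimal ratio is easy, since emptying the memory whenever it overflows also does so.

### 2.2 Bounded Recall and Feedback Stability

Schneider and Vodrahalli (2024) show that mean-based experts algorithms, run on a sliding window, have constant regret per round. They repair this by averaging restarts, and our linear decay is the analogue of that repair. In their model, the adversary directly chooses the rewards in the window. Here only the learner's own mistakes enter the window, and the stream must remain separable.

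Positivity of a Fourier symbol is a classical stability criterion in control theory. The proof of Theorem 5 uses a multiplier of the type introduced by Zames and Falb (1968). It also uses past iterates as comparators, as in Shamir and Zhang (2013). The inequality in Theorem 2(c) is due to Fejér (1916). Our upper bounds follow the usual perceptron argument (see Mohri and Rostamizadeh, 2013).

## 3 Preliminaries

**Ordinal Regression.** The labels are $[K]=\{1,\dots,K\}$. Let $k$ be a kernel with $k(x,x)\le1$ and Hilbert space $\mathcal H$. A model consists of $f\in\mathcal H$ and thresholds $\theta\in\mathbb R^{K-1}$. It predicts $\hat y=\min\{i:f(x)\le\theta_i\}$, where $\theta_K=\infty$.

**Loss Functions.** For $i\in[K-1]$, let $z_i^t=1$ if $i<y^t$ and $z_i^t=-1$ otherwise. Threshold $i$ is *violated* in round $t$ if $z_i^t(f^t(x^t)-\theta_i^t)\le0$. Let $\ell_t$ be the number of violated thresholds, and let $M_T=\mathbb E\sum_{t\le T}\ell_t$. Apart from ties, $\ell_t$ is the absolute error loss reported by Manwani et al. (2025). The hinge loss of a comparator is
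$$L_T(f,\theta)=\sum_{t\le T}\sum_{i<K}\big[1-z_i^t(f(x^t)-\theta_i)\big]_+ .$$
A stream has *margin* $\rho$ if some $(f,\theta)$ with $\|f\|\le1$ satisfies $z_i^t(f(x^t)-\theta_i)\ge\rho$ for all $i$ and $t$.

**Directional Feedback.** The learner draws $\tilde y^t\sim P^t$ and observes $\mathbb I[\tilde y^t<y^t]$. The distribution $P^t$ may depend on the past and on $x^t$. We assume only that $P^t(i)\ge1/\Lambda$ for all $i$. The distribution used by DFORD, with exploration rate $\gamma$, satisfies this with $\Lambda=K(K+1)/\gamma$.

**Windows.** A *window* is a nonzero vector $\phi\in[0,\infty)^\delta$, where $\phi_j$ is the weight of an update of age $j$. The *hard* window has $\phi_j=1$. A *geometric* window has $\phi_j=q^j$ with $0<q\le1$. The *triangular* window has $\phi_j=1-j/(\delta+1)$.

> **Algorithm 1: DFORD with window $\phi$**
>
> Initialize $\theta^1=0$, and set $\alpha_t=0$ for $t\le0$. For $t=1,2,\dots$:
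>
> 1. Set $f^t=\sum_{j=1}^\delta\phi_j\,\alpha_{t-j}\,k(x^{t-j},\cdot)$. Receive $x^t$ and compute $\hat y^t$.
> 2. Draw $i=\tilde y^t\sim P^t$ and observe $\mathbb I[i<y^t]$.
> 3. If $i<K$ and threshold $i$ is violated, set $\alpha_t=z_i^t/P^t(i)$. Otherwise set $\alpha_t=0$.
> 4. Obtain $\theta^{t+1}$ by subtracting $\alpha_t$ from $\theta_i^t$.

With the hard window, this is DFORD-Kernel as given in Algorithm 2 of Manwani et al. (2025), which has no gradient clipping. We have dropped a common factor $1/(\lambda t)$ from $f$ and $\theta$, which changes no prediction. Our $\delta$ counts the retained terms, so it is one more than theirs.

We will use the facts that $|\alpha_t|\in\{0\}\cup[1,\Lambda]$ and
$$\mathbb E\big[\alpha_t\,\mathbb I[\tilde y^t=i]\ \big|\ \text{past},x^t,y^t\big]=z_i^t\,\mathbb I[i\text{ is violated}].\tag{1}$$
In particular, $M_T=\mathbb E\sum_{t\le T}|\alpha_t|$. A threshold only moves toward the current score. With the hard window, scores are at most $\Lambda\delta$ in absolute value, so
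$$|\theta_i^t|\le\Lambda(\delta+1).\tag{2}$$

**Windowed Perceptron.** The basic form of Algorithm 1 has labels $y^t=\pm1$, full information and no threshold. A round is a mistake if $y^tf^t(x^t)\le0$. Put $v_t=y^tk(x^t,\cdot)$ on mistakes and $v_t=0$ otherwise, and let $f^t=\sum_j\phi_jv_{t-j}$. Here $M_T$ counts mistakes and $L_T(f)=\sum_{t\le T}[1-y^tf(x^t)]_+$.

This version measures age in rounds. The *budget version* measures age in mistakes, so it stores the last $\delta$ misclassified examples.

## 4 The Resonance Ratio of a Window

Define
$$C_\phi(\omega)=\sum_{j=1}^\delta\phi_j\cos j\omega,\qquad c_+=C_\phi(0),\qquad c_-=-\min_\omega C_\phi(\omega),\qquad \kappa(\phi)=\frac{c_-}{c_++c_-}.$$
Since $C_\phi$ is nonzero and has mean zero, $c_->0$. We call $\kappa$ the **resonance ratio**. Our upper bounds use the following inequality.

**Lemma 1.** *Let $b_1,\dots,b_J$ be real numbers with $\sum_jb_j\cos j\omega\ge-c$ for all $\omega$. Let $v_1,\dots,v_T$ lie in a real Hilbert space, and put $v_t=0$ for $t\le0$. Then*
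$$\sum_{t=1}^T\Big\langle v_t,\sum_{j=1}^Jb_jv_{t-j}\Big\rangle\ \ge\ \frac{c+\sum_jb_j}{T+J}\Big\|\sum_{t=1}^Tv_t\Big\|^2-c\sum_{t=1}^T\|v_t\|^2 .$$

Our lower bounds use the linear kernel and the unit vectors
$$h_\rho(\psi)=\big(\rho,\ \sqrt{1-\rho^2}\cos\psi,\ \sqrt{1-\rho^2}\sin\psi\big).$$
Each has inner product $\rho$ with $w^*=(1,0,0)$.

### 4.1 The Exact Competitive Ratio

The *competitive ratio at norm $U$* is the infimum of the numbers $C$ for which $M_T\le C\,L_T(f)+C'$ holds for all kernels, streams, horizons and $\|f\|\le U$. The constant $C'$ may depend on $\phi$, $U$ and $C$.

**Theorem 1.** *Let $\phi$ be any window, and let $\kappa=\kappa(\phi)$.*

*(a) For every $f\in\mathcal H$, the windowed perceptron satisfies*
$$M_T\le L_T(f)+\|f\|\sqrt{\kappa M_T(T+\delta)}.$$
*The budget version satisfies the same bound with $T+\delta$ replaced by $M_T+\delta$.*

*(b) For every $0<\rho<\sqrt\kappa$, there is a stream on which both versions err in every round, and which has margin $\rho$ after finitely many rounds.*

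*(c) The competitive ratio of the budget version at norm $U$ is exactly $1/(1-U\sqrt\kappa)$ if $U\sqrt\kappa<1$. Otherwise it is infinite.*

Thus the competitive ratio depends on the window only through $\kappa$.

### 4.2 Comparing Windows

Write $\operatorname{sinc}x=(\sin x)/x$. Let $\Omega=4.4934\ldots$ be its positive global minimizer, and set
$$s=-\operatorname{sinc}\Omega=-\cos\Omega=0.2172\ldots,\qquad \rho_*=\sqrt{\frac{s}{1+s}}=0.4224\ldots$$

**Theorem 2.**

*(a) Let $\phi_j=g(j/\delta)$, where $g:[0,1]\to[0,\infty)$ has bounded variation and positive integral. Put $\hat g(\nu)=\int_0^1g(u)\cos\nu u\,du$ and $\mu=-\inf_\nu\hat g(\nu)$. Then $\kappa\to\mu/(\hat g(0)+\mu)$ as $\delta\to\infty$. In particular, $\kappa\to0$ if and only if $\hat g\ge0$ everywhere. For the hard window, $\kappa>\rho_*^2$ for every $\delta$, and $\kappa\to\rho_*^2$.*

*(b) The infimum of $\kappa$ over geometric windows is $(1+o(1))\,\dfrac{\ln\delta}{4\delta}$.*

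*(c) Every window has $\kappa\ge1/(\delta+1)$. Equality holds exactly for positive multiples of the triangular window.*

| Window | $\kappa$ | Competes with norms below $1/\sqrt\kappa$ |
|---|---|---|
| Hard | $\to0.1784\ldots$ | $\to2.367\ldots$ |
| Best geometric | $\sim\ln\delta/(4\delta)$ | $\sim2\sqrt{\delta/\ln\delta}$ |
| Triangular | $1/(\delta+1)$ | $\sqrt{\delta+1}$ |

The second row shows that a logarithm, as in the Forgetron bound, is unavoidable for shrinking at a constant rate. It does not cover data-dependent shrinking.

The third row is optimal among all deterministic learners whose predictor is spanned by $\delta$ stored examples. To see this, use the construction of Dekel et al. (2008). From $\delta+1$ orthonormal vectors, always present one that is not stored, with label $+1$. Every round is a mistake. A comparator of norm $U$ pays only $[1-U/\sqrt{\delta+1}]_+$ per round.

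## 5 Hard Truncation

### 5.1 Separable Streams

Theorem 1(b) begins with finitely many examples of small margin. For the hard window, with age measured in rounds, these are unnecessary.

**Theorem 3.** *For every $\delta\ge1$, there is a stream of unit vectors in $\mathbb R^3$ with margin $\rho_*$ on which the hard-window perceptron errs in all but finitely many rounds. For any fixed margin $\rho>\rho_*$, no such stream exists once $\delta$ is large.*

On the same stream, the untruncated perceptron makes at most $\lfloor\rho_*^{-2}\rfloor=5$ mistakes.

DFORD-Kernel explores at random and never truncates its thresholds. Neither feature prevents resonance. Let $\sigma_1,\sigma_2,\dots$ be independent fair signs, and define the **rotating stream**
$$x^t=\sigma_t\,h_\rho(\Omega t/\delta),\qquad y^t=\begin{cases}K,&\sigma_t=1,\\1,&\sigma_t=-1.\end{cases}$$
This stream does not react to the learner. The model $(w^*,0)$ shows that it has margin $\rho$.

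**Theorem 4.** *Fix $K\ge2$, $\Lambda$ and $0<\rho<\rho_*$. Run DFORD-Kernel with the linear kernel on the rotating stream.*

*(a) There is $c_0>0$, independent of $\delta$, such that $\liminf_TM_T/T\ge c_0$ for all large $\delta$.*

*(b) If $\rho\le0.22$, then*
$$\liminf_{T\to\infty}\frac{M_T}{T}\ \ge\ K-1-\mathcal O(\delta^{-1/2}).$$

In case (b), a learner with a long window is on the wrong side of every threshold in almost every round. The remark after the proof shows that ties are not the cause.

### 5.2 Independent and Identically Distributed Data

The failure depends on how the instances vary over time. It disappears when they are drawn from one distribution.

**Theorem 5.** *Let the examples be i.i.d. with margin $\rho$. For every kernel and every $0<\varepsilon<1/2$, DFORD-Kernel satisfies*
$$\limsup_{T\to\infty}\frac{M_T}T\le\frac{\Lambda}{\rho^2}\Big(18\varepsilon+\frac{7\delta^{-\varepsilon}}{\varepsilon}\Big).$$
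*For large $\delta$, the choice $\varepsilon=2\ln\ln\delta/\ln\delta$ gives $\mathcal O\big(\Lambda\ln\ln\delta/(\rho^2\ln\delta)\big)$.*

So experiments that sample independently from a fixed dataset cannot reveal the behavior in Theorem 4.

## 6 Tapered DFORD

**Tapered DFORD** is Algorithm 1 with the triangular window. It uses the same feedback, memory bound and bound on kernel evaluations as DFORD-Kernel.

**Theorem 6.** *Scale $\phi$ so that $c_-=1/2$, as is already the case for the triangular window. For every fixed stream and every $(f,\theta)$, Algorithm 1 satisfies*
$$M_T\le L_T(f,\theta)+\sqrt{2\Lambda M_T\big(\kappa(\phi)(T+\delta)\|f\|^2+\|\theta\|^2\big)} .$$
*In particular, on every stream with margin $\rho$, Tapered DFORD satisfies*
$$\limsup_{T\to\infty}\frac{M_T}{T}\le\frac{2\Lambda}{\rho^2(\delta+1)}.$$

On the stream of Theorem 4(b), tapering therefore lowers the average loss from nearly $K-1$ to $\mathcal O(1/\delta)$.

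## 7 Conclusion

A long window does not make truncation safe. The shape of the window matters, and the resonance ratio measures its effect exactly for the budget perceptron. Hard truncation fails however large its memory is. Geometric decay wastes a logarithmic factor of memory, and linear decay wastes none.

Two questions remain open. For the hard-window perceptron with age measured in rounds and margin just above $\rho_*$, we prove only the limiting bound $\rho_*^2/\rho^2$ on the mistake rate. We also do not know the optimal rate in Theorem 5.

## A MISSING PROOFS

### A.1 Proof of Lemma 1

Let $n=T+J$ and $\omega_l=2\pi l/n$. Define
$$W(\omega)=\Big\|\sum_{t=1}^Tv_te^{\mathrm it\omega}\Big\|^2=\sum_{t,r}\langle v_t,v_r\rangle\cos((t-r)\omega).$$
For $0\le j\le J$ we have $|t-r\pm j|<n$, so
$$\frac1n\sum_{l=0}^{n-1}\cos(j\omega_l)W(\omega_l)=\sum_t\langle v_t,v_{t-j}\rangle .$$
Therefore
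$$\sum_t\Big\langle v_t,\sum_jb_jv_{t-j}\Big\rangle+c\sum_t\|v_t\|^2=\frac1n\sum_{l=0}^{n-1}\Big(c+\sum_jb_j\cos j\omega_l\Big)W(\omega_l).$$
Every term on the right is nonnegative. Keeping only $l=0$ proves the lemma. $\square$

### A.2 Proof of Theorem 1

**(a)** In every round, $\langle v_t,f^t\rangle\le0$. Lemma 1 with $b=\phi$ and $c=c_-$ gives
$$\Big\|\sum_tv_t\Big\|^2\le\kappa(T+\delta)M_T.$$
Also $\langle f,\sum_tv_t\rangle\ge M_T-L_T(f)$. The Cauchy–Schwarz inequality gives the claim. For the budget version, first delete the rounds without a mistake.

**(b)** Let $\omega$ minimize $C_\phi$, and put $a_j=\rho^2+(1-\rho^2)\cos j\omega$. Then
$$\sum_j\phi_ja_j=(c_++c_-)(\rho^2-\kappa)<0.$$
Choose $\beta>1$ so close to $1$ that $\sum_j\phi_ja_ju_j<0$ whenever all $u_j\in[\beta^{-\delta},1]$. For a small $\eta>0$, set $r_t=0$ for $t\le\delta$ and $r_t=\min(1,\eta\beta^t)$ for $t>\delta$.

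Fix $j_0$ with $\phi_{j_0}>0$. Let $e_{\delta+1},\dots,e_{2\delta}$ be orthonormal and orthogonal to $\mathbb R^3$, and put $e_t=0$ for all other $t$. Define $p_t=(e_{t+j_0}-e_t)/2$. Then $p_t=0$ outside $1\le t\le2\delta$, and for $j\ge1$,
$$\langle p_t,p_{t-j}\rangle=-\tfrac14\|e_t\|^2\,\mathbb I[j=j_0].$$

Present $x^t=r_th_\rho(\omega t)+p_t$ with label $+1$. For small $\eta$, all norms are at most $1$. Suppose all earlier rounds were mistakes. There are three cases.

1. If $t\le\delta$, the score is $0$.
2. If $\delta<t\le2\delta$, the score is at most $c_+r_{2\delta}^2-\phi_{j_0}/4$, which is negative for small $\eta$.
3. If $t>2\delta$, the score is $r_t^2\sum_j\phi_ja_j\,r_{t-j}/r_t$, which is negative by the choice of $\beta$.

By induction every round is a mistake, so the two versions coincide. For all large $t$, we have $x^t=h_\rho(\omega t)$.

**(c)** Since $\sqrt{M(M+\delta)}\le M+\delta/2$, part (a) gives
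$$(1-U\sqrt\kappa)M_T\le L_T(f)+U\sqrt\kappa\,\delta/2.$$
On the stream of part (b), $M_T=T$ and $L_T(Uw^*)=[1-U\rho]_+T+\mathcal O(1)$. Letting $\rho\uparrow\sqrt\kappa$ gives the matching lower bound. $\square$

### A.3 Proof of Theorem 2

We begin with an estimate that is also used for Theorems 3 and 4.

**Proposition 1.** *If $N\ge1$, $0<\omega\le\Omega/2$ and $N\omega\le\Omega\le(N+1)\omega$, then*
$$\sum_{j=1}^N(s+\cos j\omega)<-0.3.$$

**Proof.** Put $x=(N+\frac12)\omega$. Then $|x-\Omega|\le\omega/2\le\Omega/4$, so $x\in(\pi,2\pi)$ and $\sin x<0$. The sum equals
$$sN-\frac12+\frac{\sin x}{2\sin(\omega/2)}\ \le\ \frac{sx+\sin x}{\omega}-\frac{1+s}2 .$$
The function $sx+\sin x$ and its derivative vanish at $\Omega$, and its second derivative is at most $1$. Hence $sx+\sin x\le\omega^2/8$. The sum is therefore at most $\Omega/16-(1+s)/2<-0.3$. $\square$

**Proof of (a).** Fix $A>0$. The Riemann sums $C_\phi(\nu/\delta)/\delta$ converge to $\hat g(\nu)$ uniformly on $[0,A]$. For $A/\delta\le\omega\le\pi$, summation by parts gives $|C_\phi(\omega)|/\delta=\mathcal O(1/A)$, with a constant depending only on $g$. Integration by parts gives $|\hat g(\nu)|=\mathcal O(1/A)$ for $\nu\ge A$. Letting $\delta\to\infty$ and then $A\to\infty$ shows that $c_+/\delta\to\hat g(0)$ and $c_-/\delta\to\mu\ge0$.

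For the hard window, $\hat g=\operatorname{sinc}$, so $\mu=s$. Proposition 1 with $N=\delta$ and $\omega=\Omega/(\delta+1)$ gives $c_->s\delta$, and hence $\kappa>\rho_*^2$.

**Proof of (b).** Put $n=\delta+1$, $w=qe^{\mathrm i\omega}$ and $D=|1-w|$. For $w\ne1$, summing the geometric series gives
$$C_\phi(\omega)=-\frac12+\frac{1-q^2}{2D^2}-\operatorname{Re}\frac{w^n}{1-w}.\tag{3}$$
The last term has modulus at most $q^n/D$. For $q<1$, minimizing over $D$ yields
$$c_-\le\frac12+\frac{q^{2n}}{2(1-q^2)}.$$
Taking $q^{2n}=1/n$ gives $c_-\le\frac12+o(1)$ and $c_+\sim2n/\ln n$. This proves the upper bound.

For the lower bound, fix $0<\eta<1$ and consider two cases.

*Case 1: $q^{2n}\le n^{\eta-1}$.* Integrating the nonnegative function $(c_-+C_\phi)(1-\cos\omega)$ gives $c_-\ge q/2$. Since $c_+\le q/(1-q)$,
$$\kappa\ge\frac{1-q}{3-q}\ge(1-\eta-o(1))\frac{\ln n}{4n}.$$

*Case 2: $q^{2n}>n^{\eta-1}$.* Here $1-q\le\ln n/(2n)$. Put
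$$\omega_0=\frac{4\ln n}{nq^n}\in\Big[\frac{4\ln n}{n},\frac{4\ln n}{\sqrt n}\Big].$$
The argument of $w^n/(1-w)$ is $n\omega$ plus a continuous term of size at most $\pi/2$. So, for large $n$, this number is real and positive at some $\omega\in[\omega_0,2\omega_0]$.

At that point, $D^2=(1-q)^2+4q\sin^2(\omega/2)$ gives $\omega_0/2\le D\le3\omega_0$. Hence $(1-q)/D\le q^n/4$, and (3) gives
$$C_\phi(\omega)\le\frac1D\Big(\frac{1-q}{D}-q^n\Big)\le-\frac{q^n}{4\omega_0}\le-\frac{n^\eta}{16\ln n}.$$
Since $c_++c_-\le2n$, we obtain $\kappa\ge n^{\eta-1}/(32\ln n)$. For large $n$ this exceeds $\ln n/(4n)$.

Letting $\eta\downarrow0$ completes the proof.

**Proof of (c).** The values of $C_\phi$ at the points $2\pi l/(\delta+1)$, $0\le l\le\delta$, sum to zero. Hence $c_+\le\delta c_-$, which says that $\kappa\ge1/(\delta+1)$.

Equality forces the nonnegative polynomial $c_-+C_\phi$ to vanish at the $\delta$ points with $l\ne0$. These zeros are double, so they determine a trigonometric polynomial of degree at most $\delta$ up to a scalar. The triangular window has these zeros, because it satisfies
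$$1+2C_\phi(\omega)=\frac1{\delta+1}\Big|\sum_{j=0}^\delta e^{\mathrm ij\omega}\Big|^2 .$$
For this window, $c_-=1/2$ and $c_+=\delta/2$. $\square$

### A.4 Proof of Theorem 3

All labels are $+1$. Divide time into blocks of $\delta$ rounds, and group the blocks into stages $N=1,\dots,\delta$. The last stage never ends. In each block of stage $N$, the first $N$ rounds are *active* and the rest are *idle*.

An idle round presents $w^*$. The $n$-th active round presents $h_{\rho_*}(\psi_n)$, where $\psi_0=0$ and $\psi_n=\psi_{n-1}+\omega_n$. The increments are chosen as follows.

- In stage $1$, $\omega_n=\Omega/2$.
- In the first block of stage $N\ge2$, $\omega_n=\Omega/N$.
- During the rest of that stage, $\omega_n$ decreases to $\Omega/(N+1)$ in steps of at most $0.1\,\delta^{-3}$, and then stays there.

Each stage before the last needs only finitely many blocks. The stream has margin $\rho_*$. We show by induction that the mistakes are exactly the active rounds.

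The first round has score $0$, so it is a mistake. The window of an idle round contains an active round, so its score is at least $\rho_*>0$.

Consider any later active round, in stage $N$. Its window contains the previous $N'$ active rounds, where $N'=N-1$ in the first block of the stage and $N'=N$ afterwards. In both cases, $(N',\omega_n)$ satisfies the conditions of Proposition 1. Moreover,
$$|\psi_n-\psi_{n-j}-j\omega_n|\le0.1\,j^2\delta^{-3}.$$
The score is therefore
$$\frac1{1+s}\sum_{j=1}^{N'}\big(s+\cos(\psi_n-\psi_{n-j})\big)\le\frac{-0.3+0.1}{1+s}<0 .$$
This completes the induction. In the last stage, every round is active.

Conversely, on a stream with margin $\rho$, Theorem 1(a) gives $M_T\le\kappa(T+\delta)/\rho^2$. If $\rho>\rho_*$, Theorem 2(a) shows that $\kappa/\rho^2<1$ for large $\delta$. $\square$

### A.5 Proof of Theorem 4

Assume $\delta\ge3$. Let $\mathcal F_t$ be the history before $\sigma_t$ is drawn. Define
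$$m_t=|\alpha_t|,\qquad \bar m_t=\mathbb E[m_t\mid\mathcal F_t],\qquad a_j=\rho^2+(1-\rho^2)\cos(j\Omega/\delta),$$
$$S_t=\sum_{j=1}^\delta a_jm_{t-j},\qquad N_t=\sum_{j=1}^\delta m_{t-j}.$$
Since $\alpha_t=\sigma_tm_t$, we have $\sigma_tf^t(x^t)=S_t$. So threshold $i$ is violated exactly when $S_t\le\sigma_t\theta_i^t$. By (1),
$$\bar m_t=\frac12\sum_{i<K}\Big(\mathbb I\big[S_t\le|\theta_i^t|\big]+\mathbb I\big[S_t\le-|\theta_i^t|\big]\Big)\ \ge\ \frac12\,\mathbb I[S_t\le0].\tag{4}$$

Write $\mathbb A[X_t]$ for the limit of $\frac1T\sum_{t\le T}\mathbb EX_t$ along a sequence of horizons that attains $\liminf M_T/T$. For fixed $\delta$, all quantities below are bounded. After passing to a subsequence, all the required limits exist. The quantity to be bounded is $\mathbb A[\bar m_t]$.

Put $\varepsilon=(1-\rho^2)s-\rho^2>0$ and $c=\varepsilon^3/(64\Lambda)$. We first show that the window is almost never close to empty.

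**Proposition 2.** *With $\beta=1/(2\Lambda)$,*
$$\mathbb A\big[\mathbb I[N_t\le c\delta]\big]\le\frac{24(\delta+1)}{\beta\varepsilon}\,e^{-\beta c\delta}.$$

**Proof.** The terms $s+\cos(j\Omega/\delta)$, for $j=1,\dots,\delta$, are positive up to some index and nonpositive after it. By Proposition 1, their total is negative. So all their tail sums are nonpositive. Since $a_j=(1-\rho^2)(s+\cos(j\Omega/\delta))-\varepsilon$, the numbers $A_j=-\sum_{l=j}^\delta a_l$ satisfy
$$\varepsilon(\delta-j+1)\le A_j\le\delta.\tag{5}$$

Define $V_t=\delta^{-1}\sum_jA_jm_{t-j}$. Then
$$V_{t+1}-V_t=\frac{A_1m_t+S_t}{\delta},\qquad \frac{\varepsilon N_t^2}{2\Lambda\delta}\le V_t\le N_t.\tag{6}$$
For the lower bound, list the masses in the window as $u_1,\dots,u_\delta$, oldest first. Then $N_t^2\le2\sum_lu_l(u_1+\dots+u_l)\le2\Lambda\sum_l l\,u_l$, and (5) applies.

Let $Z_t=e^{-\beta V_t}$. We consider two cases.

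*Case 1: $N_t\le\varepsilon\delta/4$.* Since $|S_t|\le N_t$, equations (4)–(6) give $V_{t+1}-V_t\ge\varepsilon m_t-\varepsilon\bar m_t/2$. We have $\beta\varepsilon m_t\le1/2$, and $e^{-x}\le1-3x/4$ on $[0,1/2]$. Hence
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_te^{-\beta\varepsilon\bar m_t/4}\le Z_t\big(1-\beta\varepsilon\bar m_t/8\big).$$

*Case 2: $N_t>\varepsilon\delta/4$.* Now (6) gives $Z_t\le e^{-2\beta c\delta}$ and $Z_{t+1}\le e^{1/2}Z_t$. Also $\beta\varepsilon\bar m_t/8\le1/16$.

In both cases,
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]-Z_t+\frac{\beta\varepsilon}8\,\bar m_tZ_t\le e^{-2\beta c\delta}.$$
Averaging over time gives
$$\mathbb A[\bar m_tZ_t]\le\frac{8}{\beta\varepsilon}e^{-2\beta c\delta}.\tag{7}$$

Suppose $N_t\le c\delta$. Let $r\ge t$ be the first round with $m_r>0$ or $S_r\le0$. An empty window has score zero, so $r\le t+\delta$. No update occurs in rounds $t,\dots,r-1$, so $V_r\le N_r\le N_t\le c\delta$. Thus
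$$\mathbb I[N_t\le c\delta]\le e^{\beta c\delta}\sum_{r=t}^{t+\delta}Z_r\big(m_r+\mathbb I[S_r\le0]\big).$$
By (4), each summand has expectation at most $3\,\mathbb E[\bar m_rZ_r]$. Applying (7) finishes the proof. $\square$

**Proof of (a).** For large $\delta$, the bound in Proposition 2 is at most $1/2$. Then $\mathbb A[\bar m_t]=\mathbb A[N_t]/\delta\ge c/2$.

**Proof of (b).** Put $\eta=(1-\rho^2)s/4-\rho^2$. For $\rho\le0.22$ we have $0<\eta\le\varepsilon$. Constants in $\mathcal O(\cdot)$ may depend on $K$, $\Lambda$ and $\rho$.

*Step 1: the thresholds have little effect.* Let
$$B_t=\sum_{i<K}|\theta_i^t|\,\mathbb I\big[-|\theta_i^t|<S_t\le|\theta_i^t|\big].$$
By (1), $\mathbb E[\|\theta^{t+1}\|^2\mid\mathcal F_t]\le\|\theta^t\|^2-B_t+\Lambda^2$. Hence $\mathbb A[B_t]\le\Lambda^2$.

Checking each summand of (4) gives $\bar m_tS_t\le(K-1)S_t+B_t/2$. Also, $\mathbb A[S_t]=-A_1\mathbb A[\bar m_t]\le-\varepsilon\,\mathbb A[N_t]$. Therefore
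$$\mathbb A[\bar m_tS_t]\le-\varepsilon(K-1)\,\mathbb A[N_t]+\mathcal O(1).\tag{8}$$

*Step 2: a Fourier bound.* For $\nu\ge0$, the identities $\sin\Omega=-s\Omega$ and $\cos\Omega=-s$ give
$$s+\operatorname{sinc}(\nu+\Omega)=s\,\frac{\nu(1-\operatorname{sinc}\nu)+\Omega(1-\cos\nu)}{\nu+\Omega}\ \ge\ \frac s2(1-\operatorname{sinc}\nu).$$
For $\nu\le\Omega$, the inequality follows from $\cos\nu\le\operatorname{sinc}\nu$. For $\nu\ge\Omega$, it follows from $\nu/(\nu+\Omega)\ge1/2$.

Next, uniformly for $|\omega|\le3\pi/2$,
$$\sum_{j=1}^\delta\cos j\omega=\frac{\sin\delta\omega}{2}\cot\frac\omega2+\frac{\cos\delta\omega-1}{2}=\delta\operatorname{sinc}(\delta\omega)+\mathcal O(1).$$
Let $0\le\omega\le\pi$ and $\nu=\delta\omega$. Using also $\operatorname{sinc}(\nu-\Omega)\ge-s$, we obtain
$$\begin{aligned}\frac1\delta\sum_ja_j\cos j\omega&=\rho^2\operatorname{sinc}\nu+\frac{1-\rho^2}{2}\big(\operatorname{sinc}(\nu+\Omega)+\operatorname{sinc}(\nu-\Omega)\big)+\mathcal O(1/\delta)\\&\ge-\varepsilon+\eta(1-\operatorname{sinc}\nu)-\mathcal O(1/\delta).\end{aligned}$$
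Hence, for all $\omega$,
$$\sum_j(a_j+\eta)\cos j\omega\ge-(\varepsilon-\eta)\delta-\mathcal O(1).$$

*Step 3: combining the bounds.* Apply Lemma 1 with $b_j=a_j+\eta$ and $v_t=\bar m_t$, and drop its nonnegative first term. The quantity $\sum_jb_j(m_{t-j}-\bar m_{t-j})$ is a sum of $\delta$ bounded martingale differences, so its $L^2$ norm is $\mathcal O(\sqrt\delta)$. Since $\bar m_t^2\le(K-1)\bar m_t$, we get
$$\mathbb A\big[\bar m_t(S_t+\eta N_t)\big]\ge-(\varepsilon-\eta)(K-1)\,\mathbb A[N_t]-\mathcal O(\sqrt\delta).$$
Subtracting (8) and dividing by $\eta$ gives
$$\mathbb A\big[N_t(K-1-\bar m_t)\big]=\mathcal O(\sqrt\delta).$$
Both factors are nonnegative. By Proposition 2, $N_t>c\delta$ except with exponentially small frequency. Hence $\mathbb A[K-1-\bar m_t]=\mathcal O(\delta^{-1/2})$. $\square$

**Remark on ties.** With DFORD's sampling distribution, $m_t$ takes values in a finite set that does not depend on $\rho$. When $N_t>0$, the score $S_t$ is a nonconstant affine function of $\rho^2$. So, outside a countable set of margins, a tie $S_t=\pm\theta_i^t$ requires $N_t=0$. Proposition 2 makes this exponentially rare. For these margins, part (b) says that $\hat y^t$ is at the opposite end of the scale from $y^t$ in a fraction $1-\mathcal O(\delta^{-1/2})$ of the rounds.

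### A.6 Proof of Theorem 5

Let $\beta=\delta^{1-\varepsilon}/\varepsilon$, and define
$$\Phi(\zeta)=\sum_{j=1}^\delta\zeta^j,\qquad G(\zeta)=1+\beta(1-\zeta)^{1-\varepsilon}.$$
Multiplying by $G$ almost removes the negative part of $\operatorname{Re}\Phi$.

**Proposition 3.** *For $|\zeta|=1$,*
$$\delta^{-1}\operatorname{Re}\big(G(\zeta)\Phi(\zeta)\big)\ge-17\varepsilon-4\delta^{-\varepsilon}/\varepsilon.$$

**Proof.** The claim is clear at $\zeta=1$. Otherwise put $x=\delta|1-\zeta|$ and $d=|1-\zeta^\delta|\le\min(x,2)$. We have
$$(1-\zeta)^{1-\varepsilon}\Phi=(1-\zeta^\delta)(1-\zeta)^{-\varepsilon}-(1-\zeta^\delta)(1-\zeta)^{1-\varepsilon}.$$
The last term has modulus at most $4$. The argument of $(1-\zeta)^{-\varepsilon}$ has size at most $\pi\varepsilon/2$, and $\operatorname{Re}(1-\zeta^\delta)=d^2/2$. Therefore
$$\frac{\operatorname{Re}(G\Phi)}\delta\ge\frac{\operatorname{Re}\Phi}{\delta}+x^{-\varepsilon}\Big(\frac{d^2}{4\varepsilon}-2d\Big)-\frac{4\delta^{-\varepsilon}}\varepsilon .$$

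If $x\ge1$, then $\operatorname{Re}\Phi/\delta\ge-d/x\ge-dx^{-\varepsilon}$. The first two terms then sum to at least $x^{-\varepsilon}(d^2/(4\varepsilon)-3d)\ge-9\varepsilon$.

If $x<1$, then $|\arg\zeta|\le\pi/(2\delta)$, so $\operatorname{Re}\Phi\ge0$. The second term is negative only when $d<8\varepsilon$. In that case it is at least $-2d^{1-\varepsilon}\ge-2(8\varepsilon)^{1-\varepsilon}\ge-17\varepsilon$. $\square$

**Proof of Theorem 5.** Put $v_t=\alpha_tk(x^t,\cdot)$, $d_t=\theta^{t+1}-\theta^t$ and $\xi_t=(v_t,d_t)$. Let $u^t=(f^t,\theta^t)$, with $u^t=0$ for $t\le1$. Define
$$\mathcal L(f,\theta)=\mathbb E\sum_{i<K}[-z_i(f(x)-\theta_i)]_+\ge0.$$
If $u$ is determined by the past, then independence and (1) give
$$\mathbb E[\langle\xi_t,u\rangle\mid\text{past}]\ge-\mathcal L(u),$$
with equality for $u=u^t$. Hence, for every $j\ge1$,
$$\mathbb E\sum_{t\le T}\langle\xi_t,u^t-u^{t-j}\rangle\le\mathbb E\sum_{t\le T}\big(\mathcal L(u^{t-j})-\mathcal L(u^t)\big)\le0 .$$

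The binomial series gives $(1-\zeta)^{1-\varepsilon}=\sum_{j\ge1}p_j(1-\zeta^j)$, with $p_j\ge0$ and $\sum_jp_j=1$. Since also $\langle\xi_t,u^t\rangle\le0$,
$$\mathbb E\sum_{t\le T}\Big\langle\xi_t,\ u^t+\beta\sum_jp_j(u^t-u^{t-j})\Big\rangle\le0.\tag{9}$$
We bound the two components of this sum from below. Write $Q=\sum_{t\le T}\alpha_t^2$.

*Threshold component.* Telescoping gives $\sum_t\langle d_t,\theta^t\rangle\ge-Q/2$. The sequence $\sum_jp_j(\theta^t-\theta^{t-j})$ is the convolution of $(d_t)$ with the coefficients of
$$\zeta(1-\zeta)^{-\varepsilon}=(1-\zeta)^{-\varepsilon}-(1-\zeta)^{1-\varepsilon}.$$
These coefficients are square summable, and the real part of this function on the unit circle is at least $-2$. By Parseval's identity, the threshold component is at least $-(\frac12+2\beta)Q\ge-3\beta Q$.

*Kernel component.* This equals $\delta\sum_t\langle v_t,\sum_{j\ge1}b_jv_{t-j}\rangle$, where $b_j$ are the coefficients of $G\Phi/\delta$. They are absolutely summable and sum to $1$. Choose $J$ with $\sum_{j>J}|b_j|\le\varepsilon/2$. The terms with $j>J$ contribute at least $-\delta\varepsilon Q/2$. By Proposition 3, Lemma 1 applies to the remaining terms with $c=17.5\,\varepsilon+4\delta^{-\varepsilon}/\varepsilon$. The component is therefore at least
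$$\delta\Big(\frac{\|\sum_tv_t\|^2}{T+J}-\big(18\varepsilon+4\delta^{-\varepsilon}/\varepsilon\big)Q\Big).$$

Since $\mathbb EQ\le\Lambda M_T$, inequality (9) gives
$$\mathbb E\Big\|\sum_{t\le T}v_t\Big\|^2\le(T+J)\big(18\varepsilon+7\delta^{-\varepsilon}/\varepsilon\big)\Lambda M_T .$$
Let $(f,\theta)$ attain the margin. By (2),
$$\rho\sum_{t\le T}|\alpha_t|\le\Big\langle f,\sum_tv_t\Big\rangle+\langle\theta,\theta^{T+1}\rangle\le\Big\|\sum_tv_t\Big\|+\mathcal O(1),$$
where the last term does not depend on $T$. Take expectations, apply Jensen's inequality, divide by $T$ and let $T\to\infty$. $\square$

### A.7 Proof of Theorem 6

Put $v_t=\alpha_tk(x^t,\cdot)$ and $Q=\sum_{t\le T}\alpha_t^2$. In the sums below, rounds with $\alpha_t=0$ contribute zero.

Since $c_-=1/2$, we have $c_++c_-=1/(2\kappa)$. Lemma 1 and telescoping give, respectively,
$$\sum_t\alpha_tf^t(x^t)\ge\frac{\|\sum_tv_t\|^2}{2\kappa(T+\delta)}-\frac Q2,\qquad -\sum_t\alpha_t\theta^t_{\tilde y^t}=\frac{\|\theta^{T+1}\|^2-Q}{2}.$$
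Only violated thresholds cause updates, so the two left sides sum to at most zero. Thus
$$\frac{\|\sum_tv_t\|^2}{\kappa(T+\delta)}+\|\theta^{T+1}\|^2\le2Q .$$
By the Cauchy–Schwarz inequality,
$$\sum_t\alpha_t\big(f(x^t)-\theta_{\tilde y^t}\big)=\Big\langle f,\sum_tv_t\Big\rangle+\langle\theta,\theta^{T+1}\rangle\le\sqrt{2Q\big(\kappa(T+\delta)\|f\|^2+\|\theta\|^2\big)} .$$
By (1), the left side has expectation at least $M_T-L_T(f,\theta)$. Jensen's inequality and $\mathbb EQ\le\Lambda M_T$ prove the first claim.

For the second claim, divide a model that attains margin $\rho$ by $\rho$. The result has zero hinge loss and $\|f\|\le1/\rho$. Substitute $\kappa=1/(\delta+1)$ and let $T\to\infty$. $\square$
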